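# Robust Covariance Estimation in Sublinear Quantum Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly the covariance of a $d$-dimensional Gaussian can be estimated when an $\epsilon$-fraction of the samples is adversarial. The fastest known algorithms multiply a $d\times N$ matrix by an $N\times d$ matrix, where $N=\tilde\Theta(d^2/\epsilon^2)$. Cheng, Diakonikolas, Ge and Woodruff gave evidence that this product is a bottleneck.

We show that a quantum computer with random access to the raw samples needs less time than it takes to read them. For $\Sigma\preceq I$, it achieves Frobenius error $O(\epsilon\log(1/\epsilon))$ in time $\tilde O(d^{3-c}/\epsilon)$, for a universal constant $c>0$. Every classical algorithm needs time $\tilde\Omega(d^3/\epsilon^2)$. We also prove that the quantum query complexity is $\tilde\Theta(d^{5/2}/\epsilon)$, with or without outliers. The main tool is a polynomial-time procedure that stores any $n\times n$ unitary so that it can be applied in time $n^\delta$, for any fixed $\delta>0$.

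## 1 Introduction

Estimating the covariance of $\mathcal N(0,\Sigma)$ on $\mathbb R^d$, with $\Sigma\preceq I$, to Frobenius error $\epsilon$ takes $\Theta(d^2/\epsilon^2)$ samples. The input therefore has about $d^3/\epsilon^2$ entries. We study the running time of this task in the presence of outliers.

**Definition 1.1 ($\epsilon$-Corruption).** A list of $N$ points is $\epsilon$-corrupted if an adversary produced it by looking at $N$ independent samples and overwriting at most $\epsilon N$ of them.

Polynomial-time estimators for this model go back to [DKK+16, LRV16]. Cheng, Diakonikolas, Ge and Woodruff [CDGW19] reached error $O(\epsilon\log(1/\epsilon))$ in the time of a rectangular matrix product, up to logarithmic and $\mathrm{poly}(1/\epsilon)$ factors. Li and Ye [LY20] removed the $\mathrm{poly}(1/\epsilon)$ overhead. For constant $\epsilon$, current matrix multiplication bounds [Uzn26, ABZ26] make this time $d^{25/8+o(1)}$.

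The goal named in [CDGW19] is linear time, and that paper isolates two obstacles. One is to approximate the empirical covariance, even for clean data. The other is to evaluate one dense quadratic form on all the samples, accurately enough to expose the outliers. The second problem is conjectured there to be hard.

Standard quantum methods stop at linear time when $\epsilon$ is constant. Amplitude estimation finds each of the $d^2$ entries of a clean covariance matrix to accuracy $1/d$ in $d$ steps. A dense quadratic form takes $\sqrt d$ applications of a dense matrix, each costing $\sqrt d$, and there are $d^2$ samples. This leads to our question:

> *Can a covariance matrix be estimated robustly in less time than any classical algorithm needs just to read enough of the data?*

### 1.1 Our Results

A *query* returns one coordinate of one sample. *Time* counts gates, queries and random-access memory reads, including all preprocessing (see Section 2).

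**Theorem 1.2 (Robust Covariance Estimation).** *There is a constant $\epsilon_0>0$, and for each $\delta>0$ a constant $C_\delta$, such that the following holds. Let $0\preceq\Sigma\preceq I$, $0<\epsilon<\epsilon_0$ and $1\le b\le d$. Given an $\epsilon$-corrupted list of $N=\tilde\Omega(d^2/\epsilon^2)$ samples from $\mathcal N(0,\Sigma)$, a quantum algorithm outputs, with probability at least $9/10$, a matrix $\hat\Sigma$ with*
$$\|\hat\Sigma-\Sigma\|_F=O(\epsilon\log(1/\epsilon)).$$
*It makes $\tilde O(d^3b^{-1/2}/\epsilon)$ queries and runs in time $\tilde O(d^3b^{\delta-1/2}/\epsilon+d^2b^{C_\delta}+d^{2.81})$. In particular, it can achieve either of the following:*

1. *time $\tilde O(d^{3-c}/\epsilon)$, for a universal constant $c>0$;*
2. *$\tilde O(d^{5/2}/\epsilon)$ queries and time $\tilde O(d^{5/2+\delta}/\epsilon+d^{2+C_\delta})$.*

This is the additive error guarantee of [CDGW19]. When $\Sigma$ has constant condition number and known scale, it gives total variation error $O(\epsilon\log(1/\epsilon))$.

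**Theorem 1.3 (Lower Bounds).** *Let $0<\rho\le1/16$. Suppose an algorithm gets $N$ uncorrupted samples, with entries rounded to $\ell$ bits, and estimates every $\Sigma\preceq I$ to Frobenius error $\rho$ with probability at least $2/3$. Put $L=\ell+\log(Nd)$, and assume that $d^2/L$ exceeds a large constant. Then it makes $\Omega(d^{5/2}/(\rho L^{3/2}))$ queries if it is quantum, and $\Omega(d^3/(\rho^2L))$ queries if it is classical.*

So the quantum speedup in Theorem 1.2 is unconditional, whatever the exponent of matrix multiplication turns out to be. Robustness costs only logarithmic factors in queries. When $\epsilon$ is a small enough inverse polynomial in $d$, the running time is also optimal up to a factor $\tilde O(d^\delta)$. Both obstacles of [CDGW19] can be overcome in sublinear time (Corollary 3.4).

Going below time $d^3$ rests on the following data structure.

**Theorem 1.4 (Applying a Dense Unitary).** *For every $\delta>0$ there is a constant $C$ such that the following holds for every power of two $n$ and every $\eta\in(0,1/2)$. A deterministic classical algorithm converts any $n\times n$ unitary $U$ into a table in time $n^C\,\mathrm{polylog}(1/\eta)$. A quantum circuit that does not depend on $U$, with $n^\delta\,\mathrm{polylog}(1/\eta)$ gates and table reads, then applies $U$ with error $\eta$.*

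We note the limits of these results. The constant $c$ is tiny. For constant $\epsilon$, the optimal quantum time lies somewhere between $d^{5/2}$ and $d^{3-c}$. We need random access to quantum memory. The hardness conjecture of [CDGW19] remains open for classical algorithms.

### 1.2 Our Approach and Techniques

**Reduction to Noisy Quadratic Forms.** Following [CDGW19], we estimate the mean of $XX^\top$ without forming these matrices. We access a sample $x$ only through nearly unbiased estimates of $x^\top Vx$, with noise of order $\|V\|_F$. Cutting $V$ into $b\times b$ blocks, one estimate takes $\tilde O(d/\sqrt b)$ applications of a block. The usual cost of $\sqrt b$ per application cancels this gain exactly. Theorem 1.4 lowers that cost to $b^\delta$.

**Applying a Dense Matrix.** Multiply $U$ by random diagonal phases, and average the first $K$ powers of the product. For most phases the result is close to a matrix of much smaller rank. As a polynomial in the phases it is sparse: each monomial involves only a small fraction of the columns. Passing between these two descriptions by a Fourier transform reduces $U$ to a few much smaller unitaries.

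**Filtering Without Reading the Data.** We cannot afford to store weights for all samples when $\epsilon$ is small, so a weight is the acceptance probability of a short routine. Our matrix-vector products are too inaccurate for the usual analysis of a fast filter. We arrange for their errors to be independent Gaussians, which only enlarge the covariance of the random test directions.

### 1.3 Related and Prior Work

Our outer loop adapts the iterative refinement of [CDGW19]. The filter uses the trace-of-a-power potential of [DKPP22]; see also [DHL19, JLT20].

We estimate vectors by Jordan's method [Jor05], as in [CHJ22]. For clean data, the *query* bound $\tilde O(d^{5/2}/\epsilon)$ can also be derived from the tomography algorithm of [ACGN23], which develops unbiased phase estimation as well. Quantum approximate matrix products and non-robust covariance estimation are studied in [ACW25, QCov26]. We know of no earlier algorithm with running time $d^{3-\Omega(1)}$ at constant Frobenius error, even for clean data.

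Theorem 1.4 is a version of the unitary synthesis problem of [AK07], for which Rosenthal [Ros21] achieved time $\tilde O(\sqrt n)$. We recall that OpenAI announced a solution in 2026 with $\mathrm{polylog}(n)$ oracle calls and no claim of an efficiently constructible oracle. We have not been able to consult it. As we recall it, it reduces the dimension through random phases and Fourier-sparse encodings, and that idea should be credited to it. Here we need a table of polynomial size that can be built in polynomial time, and we give a self-contained construction.

Our lower bound combines purified oracles [Zha19] with the expansion of weak queries and a dimension count, in the spirit of [FGGS99, HKOT23].

## 2 Preliminaries

**Basic Notation.** Let $\mathbb S$ be the space of real symmetric $d\times d$ matrices, with the Frobenius inner product and norm $|V|=\|V\|_F$. Its dimension is $D=d(d+1)/2$. For vectors, $|x|$ is the Euclidean norm. The operator norm is $\|\cdot\|$. The sets $G$ and $B$ index the good and the corrupted samples. The notation $\tilde O$ hides powers of $\log(Nd/\epsilon)$.

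**Model of Computation.** We count one- and two-qubit gates, queries, and reads $|a,y,t\rangle\mapsto|a,y\oplus t_a,t\rangle$ from a working memory $t$. The memory may be in superposition, as in [Amb07], and starts empty. When a randomized or quantum routine is called in superposition, its measurements are deferred.

Numbers have polylogarithmically many bits. An error is *negligible* if it can be made smaller than any fixed inverse polynomial in $Nd/\epsilon$ at polylogarithmic cost. All outputs of our routines are polynomially bounded, so events of negligible probability have a negligible effect on moments.

We clip every entry we read to $[-R,R]$, where $R=\Theta(\sqrt{\log(Nd)})$. With probability $0.99$ this changes no good sample. We therefore assume $\|X_i\|_\infty\le R$ for all $i$.

**Concentration of the Good Samples.** Conditions of the following kind are standard [DKK+16, LY20]. Put $\beta=\epsilon\log^2(1/\epsilon)$.

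**Lemma 2.1.** *Let $X_i^*$ be the samples before corruption, and let $Z_i^*=X_i^*X_i^{*\top}-\Sigma$. With probability $0.99$, the following hold for all unit $V\in\mathbb S$:*

1. *$|\frac1N\sum_iZ_i^*|\le\epsilon$;*
2. *$|\frac1N\sum_i\langle V,Z_i^*\rangle^2-2\operatorname{tr}(V\Sigma V\Sigma)|\le\epsilon$;*
3. *$\frac1N\sum_iu_i\langle V,Z_i^*\rangle^2=O(\beta)$ for all $u\in[0,1]^N$ with $\sum_iu_i\le2\epsilon N$.*

We condition on this event.

**Quantum Estimation of Scalars.** We use two scalar estimators.

**Lemma 2.2 ([Mon15]).** *Suppose the output of a routine has variance at most $s^2$, where $s$ is known. Its mean can be estimated to within $\alpha$, with negligible failure probability, using $\tilde O(1+s/\alpha)$ runs of the routine and its inverse.*

**Lemma 2.3 (Unbiased Amplitude Estimation).** *Suppose a circuit accepts with probability $p$, and let $t\ge1$. With $\tilde O(t)$ runs of the circuit and its inverse, one can output $\hat p\in[-2,2]$ with negligible bias. Except with negligible probability, $|\hat p-p|\le\sqrt p/t+1/t^2$.*

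Lemmas 2.1 and 2.3 are proved in Appendix A.

## 3 Estimating the Covariance of a Gaussian

### 3.1 The Algorithm and Its Subroutines

Split $[d]$ into $\lceil d/b\rceil$ intervals of length at most $b$. For an unordered pair $e=\{I,J\}$ of intervals, possibly equal, let $V_e$ keep the entries of $V$ in $(I\times J)\cup(J\times I)$ and be zero elsewhere. Then $V=\sum_eV_e$. Define
$$A_V=\sum_eV_e^2,\qquad \nu_V(x)^2=x^\top A_Vx+|V|^2 .$$
Note that $A_V\succeq0$ and $\operatorname{tr}A_V=|V|^2$.

**Proposition 3.1 (Quadratic Forms).** *A table for $V\in\mathbb S$ can be built by a reversible circuit of size $\tilde O(d^2b^{C_\delta})$. Given the table and an index $i$, a fixed circuit outputs an estimate $y$ of $X_i^\top VX_i$ with negligible bias, together with an error bar $\bar e$. Except with negligible probability,*
$$|y-X_i^\top VX_i|\le \bar e\le\nu_V(X_i).$$
*This circuit makes $\tilde O(db^{-1/2})$ queries and takes time $\tilde O(db^{\delta-1/2})$.*

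We call one run of this circuit an *evaluation*. Given a current estimate $S\in\mathbb S$, we write $Z_i=X_iX_i^\top-S$. We store $\langle V,S\rangle$ in the table, so an evaluation also estimates $\langle V,Z_i\rangle$.

**Proposition 3.2 (Weighted Means with Gaussian Error).** *Let $|S|\le2\sqrt d$. Suppose a routine using $\tilde O(1)$ evaluations maps $i$ to a random number $c_i$, where $\frac1N\sum_i\mathbb Ec_i^2\le s^2$ and $s$ is known. Let $\mu=\frac1N\sum_i\mathbb E[c_i]Z_i$. Up to negligible rounding, one can sample from $\mathcal N(\mu,\sigma^2\mathrm{Id}_{\mathbb S})$ with total variation error $\xi$. This uses $O(1)$ tables and $\tilde O((1+sd/\sigma)/\xi^2)$ evaluations.*

Both propositions are proved in Section 5. We call Proposition 3.2 only $\tilde O(1)$ times. We choose $1/\xi=\tilde O(1)$ so that the total variation errors add up to at most $0.01$, and from now on treat its outputs as exactly Gaussian.

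Call a computation *affordable* if its cost is that of $\tilde O(d^2/\epsilon)$ evaluations, $\tilde O(1)$ tables and $\tilde O(1)$ products of $d\times d$ matrices.

**Lemma 3.3 (Iterative Refinement).** *Given $S$ and $r$ with $|S-\Sigma|\le r\le\sqrt d$, an affordable computation finds $S'$ such that, except with negligible probability,*
$$|S'-\Sigma|\le r/2+C_0\,\epsilon\log(1/\epsilon),$$
*where $C_0$ is a universal constant.*

> **Algorithm 1.** Set $S=0$ and $r=\sqrt d$. Repeat $O(\log(d/\epsilon))$ times: replace $S$ by the matrix $S'$ of Lemma 3.3, and replace $r$ by $r/2+C_0\epsilon\log(1/\epsilon)$. Return $S$.

*Proof of Theorem 1.2.* For small $\epsilon_0$, the invariant $|S-\Sigma|\le r\le\sqrt d$ is preserved, and $r$ ends at $O(\epsilon\log(1/\epsilon))$. The whole algorithm is affordable. Proposition 3.1 and Strassen's algorithm give the stated costs. For item 1, take $\delta=1/4$ and $b=\lceil d^{1/(C_\delta+1)}\rceil$. For item 2, take $b=d$. ∎

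The two propositions also solve Problems 1 and 2 of [CDGW19].

**Corollary 3.4.** *Let $N=\tilde\Theta(d^2)$ and let $\epsilon$ be constant. Each of the following takes quantum time $\tilde O(d^{3-c})$.*

1. *Approximating the empirical covariance of clean samples, with $\Sigma\preceq I$, to Frobenius error $O(1)$.*
2. *Given a projector $P$ of rank $d/2$, listing at most $2\epsilon N$ samples that include half of the outliers. Here the good samples have covariance $I$, and the $\epsilon N$ outliers are centered Gaussians with covariance $(I+2\lambda P)/(1+\lambda)$, where $\lambda=\Theta(\sqrt{(\log d)/d})$.*

*Proof.* For item 1, use Proposition 3.2 with $S=0$, $c_i=1$ and $\sigma=1/d$. For item 2, evaluate $X_i^\top PX_i$ for every $i$. The means for the two kinds of sample differ by $\Omega(\sqrt{d\log d})$. The variances and $\mathbb E\,\nu_P(X_i)^2$ are $O(d)$. So a threshold misclassifies an $o(1)$ fraction of the samples, with probability $1-o(1)$. ∎

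### 3.2 Implementing the Refinement Step

Fix $S$ and $r$. Put $\gamma=C_1(r+r^2+\beta)$ for a large constant $C_1$. For weights $w\in[0,1]^N$, define operators on $\mathbb S$ by
$$\mathcal A_wV=\frac1N\sum_iw_i\langle V,Z_i\rangle Z_i,\qquad \mathcal CV=2SVS,\qquad \mathcal B_w=\mathcal A_w-\mathcal C+\gamma\,\mathrm{Id}.$$
Let $\mathcal A_w^G$ and $\mathcal A_w^B$ be the parts of $\mathcal A_w$ coming from $G$ and from $B$. Call $w$ *safe* if $\sum_{G}(1-w_i)\le\sum_B(1-w_i)$. Safe weights lose at most $2\epsilon N$ of the mass of the original samples.

For $i\in G$ we have $Z_i=Z_i^*+(\Sigma-S)$. Let $u\in[0,1]^G$ have total mass at most $2\epsilon N$, and let $A\succeq0$. Lemma 2.1(3), Cauchy–Schwarz and $|A|\le\operatorname{tr}A$ give
$$\frac1N\sum_Gu_i\langle V,Z_i\rangle^2\le\gamma|V|^2,\qquad \frac1N\sum_Gu_iX_i^\top AX_i\le\gamma\operatorname{tr}A. \tag{1}$$

For safe $w$ and unit $V$, compare $\langle V,\mathcal A_w^GV\rangle$ with $\langle V,\mathcal CV\rangle$, starting from Lemma 2.1(2). Moving the center from $\Sigma$ to $S$ costs at most $2\epsilon r+r^2$. Dropping the lost mass costs $O(\beta+\epsilon r^2)$. Replacing $\Sigma$ by $S$ in the trace costs at most $4r+2r^2$. Hence $\|\mathcal A_w^G-\mathcal C\|\le\gamma$, and so
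$$0\preceq\mathcal A_w^B\preceq\mathcal B_w\preceq\mathcal A_w^B+2\gamma\,\mathrm{Id}. \tag{2}$$

A *coin* for $w$ is a routine that, given $i$, accepts with probability $w_i$. Let $p=\lceil\log_2D\rceil+1$ and $C_2=2\cdot10^4$. The next lemma is proved in Section 4.

**Lemma 3.5 (One Filtering Round).** *Suppose $w$ is safe and has a coin using $\tilde O(1)$ evaluations. Suppose we know $\Lambda\ge C_2\gamma$ with $\operatorname{tr}\mathcal B_w^{2p+1}\le\Lambda^{2p+1}$. Except with negligible probability, an affordable computation finds a coin for safe weights $w'$ with $\operatorname{tr}\mathcal B_{w'}^{2p+1}\le\Lambda^{2p+1}/2$. The new coin uses $O(\log N)$ more evaluations than the old one.*

*Proof of Lemma 3.3.* Start with all weights equal to $1$. Since $|Z_i|^2=\tilde O(d^2)$, inequality (2) lets us start with $\Lambda=\tilde O(d^2)$. Each use of Lemma 3.5 divides $\Lambda$ by $2^{1/(2p+1)}$. After $O(p\log N)$ rounds we have safe weights with $\|\mathcal B_w\|\le C_2\gamma$.

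Let $\mu=\frac1N\sum_iw_iZ_i$. Then
$$S+\mu-\Sigma=\frac1N\sum_Gw_iZ_i^*+\frac1N\sum_Bw_iZ_i+\Big(1-\frac1N\sum_Gw_i\Big)(S-\Sigma).$$
The first term has norm $O(\sqrt{\epsilon\beta})$, by Lemma 2.1 and Cauchy–Schwarz. The second has norm at most $\sqrt{\epsilon\|\mathcal A_w^B\|}=O(\sqrt{\epsilon\gamma})$. The third has norm at most $2\epsilon r$.

Apply Proposition 3.2 with $c_i$ equal to the coin, $s=1$ and $\sigma=\epsilon/(d\log N)$. This affordably gives $\hat\mu$ with $|\hat\mu-\mu|\le\epsilon$. For $S'=S+\hat\mu$ we obtain
$$|S'-\Sigma|=O\big(\sqrt{\epsilon r}+\sqrt\epsilon\,r+\epsilon\log(1/\epsilon)\big).$$
For small $\epsilon_0$, the AM–GM inequality bounds this by $r/2+C_0\epsilon\log(1/\epsilon)$. ∎

## 4 The Filtering Subroutine

This section proves Lemma 3.5. We discard events of negligible probability as they arise.

**Noisy Power Iteration.** Put $\Gamma=\mathcal B_w/\Lambda$ and $m_j=D^{1-2j/(2p+1)}$. Hölder's inequality gives $\operatorname{tr}\Gamma^{2j}\le m_j$ for $0\le j\le p$. Also $m_p\le2$ and $m_{j-1}\le2m_j$.

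With independent standard Gaussians $g_j\in\mathbb S$, define
$$V_0=g_0,\qquad V_{j+1}=\Gamma V_j+\sigma_jg_{j+1},\qquad \sigma_j^2=\frac{m_j}{pD}.$$
Then $V_j$ is a centered Gaussian with covariance $\Gamma^{2j}+\sum_{k<j}\sigma_k^2\Gamma^{2(j-1-k)}$. Since $m_km_{j-1-k}=Dm_{j-1}\le2Dm_j$, we get
$$\operatorname{Cov}(V_j)\succeq\Gamma^{2j},\qquad \mathbb E|V_j|^2\le3m_j. \tag{3}$$
In particular $|V_j|^2=\tilde O(m_j)$.

We check that each step is affordable. Since $\gamma\le\Lambda$, we have $\|\mathcal A_w\|\le\Lambda+2(1+r)^2=O(1+\Lambda)$. So for $A\succeq0$,
$$\frac1N\sum_iw_iX_i^\top AX_i\le\big(\|S\|+\|\mathcal A_w\|^{1/2}\big)\operatorname{tr}A=O(1+\Lambda)\operatorname{tr}A .$$
Let $c_i$ be the coin for $w_i$ times an independent evaluation of $\langle V_j,Z_i\rangle$. The last two bounds give $\frac1N\sum_i\mathbb Ec_i^2=\tilde O((1+\Lambda)m_j)$. Proposition 3.2 with $\sigma=\Lambda\sigma_j$ therefore samples $\mathcal A_wV_j+\Lambda\sigma_jg_{j+1}$ using
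$$\tilde O\big(1+d^2\sqrt{1+\Lambda}/\Lambda\big)=\tilde O(d^2/\epsilon)$$
evaluations. Negligible bias and rounding shift this Gaussian negligibly in total variation. The other terms of $\mathcal B_wV_j$ are computed classically.

**Scores.** Draw $J=\Theta(\log N)$ independent copies $V^{(1)},\dots,V^{(J)}$ of $V_p$, and build their tables. By (3) and chi-squared tail bounds, $\frac1J\sum_l|V^{(l)}|^2\le12$, and for every $i$,
$$\tau_i:=\frac1J\sum_l\langle V^{(l)},Z_i\rangle^2\ \ge\ \frac12\langle Z_i,\Gamma^{2p}Z_i\rangle. \tag{4}$$

To score sample $i$, evaluate each $\langle V^{(l)},Z_i\rangle$ to get $(y_l,\bar e_l)$, and set $\hat\tau_i=\frac1J\sum_l(|y_l|+\bar e_l)^2$. Except with negligible probability,
$$\tau_i\le\hat\tau_i\le\bar\tau_i:=2\tau_i+\frac8J\sum_l\nu_{V^{(l)}}(X_i)^2 .$$
We cap $\hat\tau_i$ at a value $\tau_{\max}=\tilde O(d^2)$ that bounds every $\bar\tau_i$.

Put $a=216\gamma$ and $\theta_0=a/\epsilon$. By (1), $\frac1N\sum_Gu_i\bar\tau_i\le a$ whenever $u$ has mass at most $2\epsilon N$. So at most $\epsilon N$ good samples have $\bar\tau_i>\theta_0$. For the random variables $t_i=\hat\tau_i\mathbf 1\{\hat\tau_i>\theta_0\}$, it follows that
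$$\frac1N\sum_G\mathbb Et_i\le2a. \tag{5}$$
The slack in (5) covers failed evaluations.

**Choosing a Threshold.** Let $h(\theta)=\frac1N\sum_iw_i\,\mathbb E\min(t_i,\theta)$. Then $h(2\theta)\le2h(\theta)$, and $h(\theta_0)\le2a+\epsilon\theta_0=3a$.

Consider $\theta=\theta_0,2\theta_0,4\theta_0,\dots$, up to the first value that is at least $\tau_{\max}$. For each one, average $\tilde O(\theta/a)=\tilde O(d^2/\epsilon)$ independent trials. By a Chernoff bound, this gives $\hat h(\theta)$ with $|\hat h-h|\le(h+a)/4$.

Take the first $\theta$ with $\hat h(\theta)\ge6a$. Then $h(\theta)\ge4a$, so $\theta\ne\theta_0$, and $h(\theta)\le2h(\theta/2)\le17a$. Set
$$w_i'=w_i\,\mathbb E\max(0,1-t_i/\theta).$$
The new coin tosses the old one, computes a fresh $t_i$, and rejects with probability $\min(1,t_i/\theta)$.

The total mass removed is $Nh(\theta)/\theta\ge4aN/\theta$. By (5), at most $2aN/\theta$ of it is good. So $w'$ is safe. Moreover, $\tau_i\le\theta_0+t_i$ except with negligible probability, and $t\max(0,1-t/\theta)\le\min(t,\theta)$. Hence
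$$\frac1N\sum_Bw_i'\tau_i\le\epsilon\theta_0+17a+a=19a. \tag{6}$$
If no $\theta$ qualifies, set $w'=w$. The last threshold then gives $\frac1N\sum_iw_i\mathbb Et_i\le9a$, so (6) still holds.

**Progress.** By (2), (4) and (6),
$$\operatorname{tr}(\mathcal B_{w'}\Gamma^{2p})\le38a+4\gamma\le10^4\gamma\le\Lambda/2 .$$
We also have $0\preceq\mathcal B_{w'}\preceq\mathcal B_w$. If $v$ is a unit eigenvector of $\mathcal B_{w'}$ with eigenvalue $\lambda$, Jensen's inequality gives $\langle v,\mathcal B_w^{2p}v\rangle\ge\langle v,\mathcal B_wv\rangle^{2p}\ge\lambda^{2p}$. Summing over an eigenbasis,
$$\operatorname{tr}\mathcal B_{w'}^{2p+1}\le\operatorname{tr}(\mathcal B_{w'}\mathcal B_w^{2p})\le\Lambda^{2p+1}/2 . \qquad ∎$$

## 5 Faster Implementation with Tensor Inputs

We first derive Propositions 3.1 and 3.2 from Theorem 1.4, and then prove that theorem.

A circuit *encodes* a matrix $M$ if it acts as $M$ when its ancillas start at zero and certain flag qubits are projected onto zero. Products, adjoints and uniform averages of encoded matrices can be encoded. An $n\times n$ matrix of norm at most $1$ is encoded by a unitary of dimension $2n$.

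### 5.1 Quadratic Forms and Weighted Means

*Proof of Proposition 3.1.* Scale so that $|V|=1$, and pad so that $b$ is a power of two. There are $m=O(d^2/b^2)$ pairs $e$. Each $V_e$ lives on at most $2b$ coordinates.

Diagonalize every $V_e$. A *level* is a sign $\pm$ together with a number $\lambda\in\{1,\frac12,\frac14,\dots\}$. For a fixed level, let $H_e\succeq0$ be the part of $\pm V_e$ with eigenvalues in $(\lambda/2,\lambda]$. Put $q=\sum_ex^\top H_ex$, where $x=X_i$. Up to negligible error, $x^\top Vx$ is the signed sum of $q$ over $\tilde O(1)$ levels. Also
$$\lambda q\le2x^\top A_Vx. \tag{7}$$
For each pair and level, we use Theorem 1.4 to store a unitary that encodes $(H_e/\lambda)^{1/2}$. This costs $\tilde O(m\,\mathrm{poly}(b))$ in total.

Fix a level and consider the following circuit.

1. Choose $e$ uniformly at random.
2. Prepare a uniform superposition over its $2b$ coordinates.
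3. With two queries, multiply the amplitude of coordinate $j$ by $x_j/R$, using a flag qubit.
4. Apply the encoding of $(H_e/\lambda)^{1/2}$, and accept if all flags are zero.

It accepts with probability $p_0=q/\alpha$, where $\alpha=2R^2bm\lambda$. Apply Lemma 2.3 with $t=T\sqrt{2R^2bm}$, where $T=\tilde O(1)$ is chosen below. Estimate $q$ by $\alpha\hat p$.

On success, $\sqrt{p_0}\le\sqrt{|\hat p|}+2/t$ and $\sqrt{|\hat p|}\le\sqrt{p_0}+1/t$. Therefore
$$|\alpha\hat p-q|\ \le\ \alpha\Big(\frac{\sqrt{|\hat p|}}t+\frac3{t^2}\Big)\ \le\ \frac{\sqrt{\lambda q}}T+\frac{4\lambda}{T^2}.$$
Let $y$ be the signed sum of the estimates. Let $\bar e$ be the sum of the middle expressions, plus a bound on the negligible errors. By (7), $\bar e\le\nu_V(x)$ when $T$ is a large constant times the number of levels.

We made $\tilde O(d/\sqrt b)$ runs. Each uses two queries and time $\tilde O(b^\delta)$. ∎

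*Proof of Proposition 3.2.* For $M\in\mathbb S$, define a random variable $Y_M$ as follows. Choose $i$ uniformly, and multiply $c_i$ by an independent evaluation of $\langle M,Z_i\rangle$. Up to negligible error, $\mathbb EY_M=\langle M,\mu\rangle$.

If $M$ is a standard Gaussian in $\mathbb S$, then for every $i$,
$$\mathbb E_M\big[\langle M,Z_i\rangle^2+\nu_M(X_i)^2\big]=|Z_i|^2+\tfrac{d+1}2|X_i|^2+D=\tilde O(d^2).$$
By Markov's inequality, $\mathbb EY_M^2=\tilde O(s^2d^2/\xi^2)$ outside a set of $M$ of measure $\xi^2$. For all other $M$, Lemma 2.2 gives an estimate $f$ of $\langle M,\mu\rangle$ with error $\xi\sigma$, within the stated number of evaluations.

Prepare the state with amplitudes proportional to $e^{-|M|^2/4}$. In superposition, build the table for $M$ and compute $f$. Apply the phase $e^{if/(2\sigma)}$, and then uncompute $f$ and the table. Compare the result with the state whose amplitudes are proportional to
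$$e^{-|M|^2/4}\,e^{i\langle M,\mu\rangle/(2\sigma)} .$$
Their inner product is $\mathbb E\,e^{i(f-\langle M,\mu\rangle)/(2\sigma)}$, whose real part is $1-O(\xi^2)$. So they are at distance $O(\xi)$.

Measuring the second state in the Fourier basis gives $\mathcal N(\mu/(2\sigma),\frac14\mathrm{Id})$. We multiply the outcome by $2\sigma$, and rescale $\xi$ by a constant.

This state is a product over the $D$ coordinates. We represent each coordinate on a grid of inverse-polynomial spacing and polynomial range. By Poisson summation this adds only negligible error. Preparing the grid states and transforming them takes time $\tilde O(D)$. ∎

### 5.2 Applying a Dense Unitary

We now prove Theorem 1.4. The notation in this subsection is local to it.

A *call of size $r$* is an operation $\sum_l|l\rangle\langle l|\otimes U_l$, where the $U_l$ are $r\times r$ unitaries. Once the $U_l$ are stored, a call costs the same as applying one of them, because the label $l$ is just a prefix of the table address. A control qubit can be treated as part of the label.

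We use two standard facts.

**(a) Tall isometries.** An isometry $\mathbb C^r\to\mathbb C^{hr}$, with $h\ge2$ a power of two, can be applied with $\log_2h$ calls of size $2r$. To see this, factor its upper and lower halves as $Q_0R_0$ and $Q_1R_1$, where $Q_0,Q_1$ are isometries and $R_0,R_1$ are $r\times r$. The stack of $R_0$ and $R_1$ is a $2r\times r$ isometry, which takes one call. Then recurse on $Q_0$ and $Q_1$, with the new bit as a label.

**(b) Oblivious amplitude amplification** [BCC+14, GSLW19]. If a circuit encodes $A/a$, where $A$ is an isometry and $a\ge1$ is known, then $O(a)$ uses of the circuit and its inverse apply $A$ exactly.

**Lemma 5.1 (Dimension Reduction).** *Let $k$ be a large enough power of two, and let $g\ge k^{33}$ and $n\ge g$ be powers of two. Every $n\times n$ unitary can be applied exactly with $O(\log k)$ calls of size $2n/k$ and $O(k^9\log g)$ calls of size $2n/g$. The rest of the circuit does not depend on the unitary and has $O_{k,g}(\log n)$ gates. Each call has $O_{k,g}(1)$ labels.*

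*Proof.* We show how to apply $U^*$, for a given unitary $U$. Let $K=k^6$. Split the coordinates into $g$ equal groups, with projectors $P_1,\dots,P_g$. Let $\Omega$ be the group of $2K$-th roots of unity. For $z\in\Omega^g$, define
$$\Phi(z)=\sum_jz_jP_j,\qquad G(z)=U\Phi(z),\qquad A(z)=\frac1{\sqrt K}\sum_{t=1}^KG(z)^t,$$
$$B(z)=A(z)^*U=\frac1{\sqrt K}\sum_{t=1}^K\big(\Phi(z)^{-1}U^*\big)^{t-1}\Phi(z)^{-1}.$$
Reversing the order of the sum that defines $A(z)$ gives
$$G(z)^{-(K+1)}A(z)=A(z)^*=B(z)U^*. \tag{8}$$

Let $\mathbf Av=|\Omega|^{-g/2}\sum_z|z\rangle\otimes A(z)v$, and define $\mathbf B$ in the same way. For $\omega\in\Omega$ we have $G(\omega z)=\omega G(z)$. So for uniform $z$, $\mathbb E\,G(z)^t=0$ whenever $0<|t|<K$. Hence $\mathbb E\,A^*A=\mathbb E\,AA^*=I$, and both $\mathbf A$ and $\mathbf B$ are isometries.

*Step 1: $\mathbf A$ and $\mathbf B$ need only small calls.* Expand $A(z)=\sum_\alpha z^\alpha A_\alpha$ in monomials of degree at most $K$. There are at most $(g+1)^K$ of them, and they are orthonormal on $\Omega^g$. After a fixed change of basis on the first register, $\mathbf A=\sum_\alpha|\alpha\rangle\otimes A_\alpha$.

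The rightmost factor of each $G(z)^t$ is $\Phi(z)$. Thus $A_\alpha P_j=0$ unless $z_j$ occurs in $z^\alpha$. For each $\alpha$, at most $K$ indices $j$ occur.

Write the input as $|j\rangle|v\rangle$, where $j$ is the group. With label $j$, apply the restriction of $\mathbf A$ to group $j$. This is an isometry with $n/g$ columns and at most $(g+1)^Kn$ nonzero rows. By (a), it takes $O(K\log g)$ calls of size $2n/g$.

It remains to erase $j$. For each $\alpha$, fix a set of exactly $K$ indices containing all those that occur in $z^\alpha$. Controlled on $\alpha$, undo the preparation of the uniform superposition over this set, and use the $j$ register as a flag. This encodes $\mathbf A/\sqrt K$.

By (b), we can apply $\mathbf A$ with $O(K^{3/2}\log g)$ calls of size $2n/g$. The same argument, in the variables $z_j^{-1}$, applies to $\mathbf B$.

*Step 2: $A(z)$ nearly has rank $n/k$.* Let $\Pi(z)$ project onto the top $n/k$ left singular vectors of $A(z)$. Put $X(z)=(I-\Pi(z))A(z)$. We claim that
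$$\mathbb E\,X(z)^*X(z)\preceq I/(4k^2). \tag{9}$$

First we bound the Frobenius norm of $A(z)$. The quantity
$$\|A(z)\|_F^2=\sum_{|t|<K}\big(1-|t|/K\big)\operatorname{tr}G(z)^t$$
has mean $n$. Changing one $z_j$ changes $G(z)^t$ by at most $2|t|n/g$ in trace norm. It therefore changes the sum by at most $2K^2n/g$. The Efron–Stein and Chebyshev inequalities give
$$\Pr\big[\|A(z)\|_F^2>2n\big]\le2K^4/g .$$

Next, write $A(z)=f(G(z))$, where $f(w)=K^{-1/2}\sum_{t=1}^Kw^t$. For $|\phi|\le\pi$ we have $|f(e^{i\phi})|\le K^{-1/2}\min(K,\pi/|\phi|)$. So for every $w$ on the unit circle, the average of $|f(\omega w)|$ over $\omega\in\Omega$ is $O(K^{-1/2}\log K)$. Averaging over $z\mapsto\omega z$ and using the spectral theorem,
$$\mathbb E\,(A^*A)^{1/2}\preceq O(K^{-1/2}\log K)\,I .$$

If $\|A(z)\|_F^2\le2n$, every discarded singular value is at most $\sqrt{2k}$, and so $X^*X\preceq\sqrt{2k}\,(A^*A)^{1/2}$. For all $z$ we have $X^*X\preceq KI$. Hence
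$$\|\mathbb E\,X^*X\|\le O(k^{-5/2}\log k)+2K^5/g,$$
which gives (9) for large $k$.

*Step 3: an approximation of $U^*$.* Let $\mathbf F=\sum_z|z\rangle\langle z|\otimes G(z)^{-(K+1)}\Pi(z)$. Each of its blocks has the form $Q'Q^*$, for isometries $Q,Q'$ of shape $n\times(n/k)$. By (a), we can encode $\mathbf F$ with $2\log_2k$ calls of size $2n/k$.

By (8), the product $\mathbf B^*\mathbf F\mathbf A$ would equal $U^*$ if each $\Pi(z)$ were replaced by $I$. So by (9), the remainder
$$E=U^*-\mathbf B^*\mathbf F\mathbf A$$
has norm at most $1/(2k)$.

*Step 4: exact correction.* View $E$ as a $k\times k$ array of blocks, and group the blocks by cyclic diagonals. This gives
$$E=\frac1k\sum_{s=0}^{k-1}E_s\,\mathrm{Shift}^s,$$
where $\mathrm{Shift}$ permutes the blocks cyclically and each $E_s$ is block diagonal with norm at most $k\|E\|\le1/2$. So one call of size $2n/k$, labeled by $s$ and the block index, encodes $E$.

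Averaging the two encodings gives an encoding of $\frac12(\mathbf B^*\mathbf F\mathbf A+E)=U^*/2$. Fact (b) completes the proof. ∎

*Proof of Theorem 1.4.* Apply Lemma 5.1 recursively to every unitary in every call. A unitary of dimension below $g$ is a constant number of elementary rotations, whose angles we store in the table. Up to a factor $\mathrm{polylog}(n/\eta)$, the circuit size satisfies
$$T(n)\le C'\log k\cdot T(2n/k)+C'k^9\log g\cdot T(2n/g)+O_{k,g}(1),$$
where $C'$ is an absolute constant. Choose $k$, and then $g$, so large that
$$C'\log k\,(2/k)^{\delta/2}\le\tfrac14,\qquad C'k^9\log g\,(2/g)^{\delta/2}\le\tfrac14 .$$
Then $T(n)=O_\delta(n^{\delta/2})$, which gives the stated circuit size.

The stored unitaries form a tree of depth at most $\log_2n$, with $O_\delta(1)$ children per node. It has $n^{O_\delta(1)}$ nodes. At each node we need only matrix arithmetic, singular value decompositions, and completions of isometries to unitaries. These can be computed deterministically with backward error $\eta'$ in time $\mathrm{poly}(n,\log(1/\eta'))$, for example by Jacobi's method.

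Small backward error is enough. Any factorization works in (a). The matrix $E$ is defined as whatever remains, and its norm bound has a factor of two to spare. So each node introduces error $\eta'\,\mathrm{poly}(n)$, and these errors add over the polynomially many calls made. We take $\eta'=\eta/n^{O_\delta(1)}$. ∎

## 6 Lower Bounds

*Proof of Theorem 1.3.* We may assume $d=2n$. Put $\theta=16\rho/n$, and choose $A\in\{\pm1\}^{n\times n}$ uniformly. Each sample is $\frac12(x,\theta Ax+g)$, where $x$ and $g$ are independent standard Gaussians. Since $\|\theta A\|\le1$, its covariance is at most $I$.

The lower left block of the covariance is $\theta A/4$. So an estimate with error $\rho$ gives the correct sign for all but $n^2/16$ entries of $A$. We call this *success*. A fixed output is a success for at most $2^{n^2/2}$ matrices $A$.

Give the algorithm all the vectors $x_i$ for free. Given these and $A$, the remaining $nN$ entries are independent. Before scaling and rounding, entry $j$ has distribution $\mathcal N(m_j,1)$, where $m_j$ is a coordinate of some $\theta Ax_i$.

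Call $A$ *tame* if $|m_j|\le s$ for all $j$, where $s=C\rho\sqrt{L/n}$. For a large constant $C$, this holds with probability $0.99$. Fix the $x_i$ so that, with probability at least $0.65$, the matrix $A$ is tame and the algorithm succeeds. Let $T$ be the number of queries.

**Quantum Algorithms.** Let $\varphi_m\in\mathbb R^{2^\ell}$ list the square roots of the probabilities of a stored entry with parameter $m$. Rounding cannot increase Hellinger distance, so
$$|\varphi_m-\varphi_0|^2\le2(1-e^{-m^2/8})\le m^2/4 .$$
Hence there is a rotation $R_m$ with $R_m\varphi_0=\varphi_m$ and $\|R_m-I\|\le|m|/2$.

Replace the random input by a register in the state $\bigotimes_j\varphi_{m_j}$. This does not change the output distribution. A query is now a fixed unitary $O$ which, controlled on an index $j$, touches only cell $j$ of that register.

Change basis on the input register by $\bigotimes_jR_{m_j}^*$. The initial state becomes independent of $A$. Each query becomes $W^*OW$, where $W$ applies $R_{m_j}$ to cell $j$, controlled on the index $j$. For tame $A$, we have $W=I+\Delta$ with $\|\Delta\|\le s/2$.

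Expand the final state $\psi_A$ in the $2T$ occurrences of $\Delta$ and $\Delta^*$. Put $k=\lceil6Ts\rceil+10$. The terms of degree above $k$ have total norm at most $\sum_{j>k}(Ts)^j/j!\le0.01$.

The other terms form a vector-valued polynomial of degree at most $k$. Its variables are the $nN4^\ell$ entries of the matrices $R_{m_j}$, and its coefficients do not depend on $A$. So every tame $\psi_A$ is within $0.01$ of one fixed subspace of dimension $2^{O(kL)}$. Let $P$ be the projector onto this subspace.

Let $\Pi_A$ project onto the outputs that are a success for $A$. For tame $A$, we have $|\Pi_A\psi_A|^2\le\operatorname{tr}(\Pi_AP)+0.03$. Also $\sum_A\Pi_A\preceq2^{n^2/2}I$. Averaging over $A$ gives
$$0.65\le2^{-n^2/2}\,2^{O(kL)}+0.03 .$$
Thus $k=\Omega(n^2/L)$. Since $n^2/L$ is large, $T=\Omega(n^2/(sL))=\Omega(d^{5/2}/(\rho L^{3/2}))$.

**Classical Algorithms.** Compare the transcript under a tame $A$ with the transcript when all $m_j=0$. By the chain rule, their Kullback–Leibler divergence is at most $Ts^2/2$. Let $p_A$ and $q_A$ be the probabilities, under these two distributions, that the output is a success for $A$.

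Put $\lambda=(n^2/2)\ln2$. The Donsker–Varadhan inequality gives $\lambda p_A\le Ts^2/2+\ln(1+e^\lambda q_A)$. Since $\mathbb E_Aq_A\le e^{-\lambda}$, averaging and Jensen's inequality give $0.65\lambda\le Ts^2/2+\ln2$. Hence $T=\Omega(n^2/s^2)=\Omega(d^3/(\rho^2L))$. ∎

## A Omitted Proofs from Section 2

*Proof of Lemma 2.1.* Item 1 follows from $\mathbb E|Z_i^*|^2=O(d^2)$ and Markov's inequality.

The covariance operator of $Z_i^*$ is $V\mapsto2\Sigma V\Sigma$, which has norm at most $2$. Except with negligible probability, $|Z_i^*|^2=\tilde O(d^2)$. Truncating at this value and applying the matrix Bernstein inequality gives item 2.

For item 3, let $f(x)=\langle V,xx^\top-\Sigma\rangle^2$ and $h=C\log^2(1/\epsilon)$. The Hanson–Wright inequality gives $\mathbb E(f-h)_+\le\epsilon$. The sets $\{f>t\}$, over all $V$ and $t$, have VC dimension $O(d^2)$. So their empirical and true probabilities all differ by at most $\epsilon$.

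Integrating over $t\le h$, the empirical and true means of $\min(f,h)$ differ by at most $\epsilon h$. Together with item 2, this bounds the empirical mean of $(f-h)_+$ by $2\epsilon+\epsilon h$. Item 3 follows from $u_if\le u_ih+(f-h)_+$. ∎

*Proof of Lemma 2.3.* Write $p=\sin^2\theta$. The state prepared by the circuit lies in the span of eigenvectors of the Grover iterate with phases $\pm2\theta$.

Run phase estimation with control amplitudes proportional to $e^{-\sigma^2m^2}$, for integers $|m|\le\tilde O(1/\sigma)$, and a Fourier transform of large polynomial order. Take $1/\sigma=\tilde O(t)$ with a large enough logarithmic factor. By Poisson summation, up to negligible rounding and total variation error, the outcome is
$$\hat\phi=\pm2\theta+\sigma g \pmod{2\pi},$$
where $g$ is a standard Gaussian.

Output $\hat p=(1-e^{\sigma^2/2}\cos\hat\phi)/2$. Its mean is $(1-\cos2\theta)/2=p$. Taylor's theorem gives $|\hat p-p|\le\sqrt p\,\sigma|g|+\sigma^2(1+g^2)$. Except with negligible probability, this is at most $\sqrt p/t+1/t^2$. ∎
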